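# The Exact Error of One-Bit Aggregation Over BPSK Links Is Log-Convex: Analysis and Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In SignSGD-based federated edge learning (FEEL), the base station takes a majority vote of signs received over links of unequal quality. The probability of a wrong vote is a Poisson binomial tail, and existing designs for transmit powers and reconfigurable intelligent surfaces (RISs) optimize a bound on it. We ask whether the exact probability can be optimized instead. Suppose that the votes are independent, that each is at least as likely to be right as wrong, and that they are sent by binary phase shift keying (BPSK) over orthogonal Gaussian links. We prove that the exact error is jointly log-convex in the received signal-to-noise ratios (SNRs), for any number of devices. More strongly, majority voting preserves concavity of the Bhattacharyya exponent, so the result extends to hierarchical voting and to fading. The proof rests on a new identity that writes the variance of a majority as a polynomial with nonnegative coefficients in the pairwise disagreement probabilities. For identically distributed data, with the RIS and sub-bands fixed, joint device selection and power allocation among $K$ devices reduces exactly to $\lceil K/2\rceil$ convex programs. When local gradient signs are reliable, the bound-based design can lose an unbounded factor in the error exponent.**

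***Index Terms*—Federated edge learning, SignSGD, reconfigurable intelligent surface, Poisson binomial distribution, log-convexity.**

## I. Introduction

SignSGD with majority vote [2] lets each device report one bit per model coordinate. Over a wireless uplink, that bit can be wrong because of the sampled data or because of the channel. Li, Wang, Zhang and Wu [1] studied both effects in a RIS-aided system with orthogonal sub-bands.

Since the links differ, the number of wrong votes has a Poisson binomial distribution. The analysis in [1] replaces it by a binomial distribution and then applies Cantelli's inequality. For a given set of devices, the resulting criterion depends only on the sum of the bit error rates (BERs).

A majority, however, also depends on how the errors are spread among the devices. This raises the question: *does the design problem become harder if the exact probability of a wrong vote is kept?*

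### A. State-of-the-Art

Wireless learning systems are commonly analyzed and designed through convergence bounds [1], [3], [4], and weighted voting has been proposed for unequally reliable devices [5]. Related fusion problems allocate power using a surrogate, such as a weighted sum of BERs [6] or the J-divergence [7].

The closest exact results come from reliability theory. Hoeffding [8] compared Poisson binomial and binomial tails. Pledger and Proschan [9] and Boland and Proschan [10] proved majorization comparisons for $k$-out-of-$n$ systems. Derman, Lieberman and Ross [11] gave conditions under which identical components should share a budget equally. These comparisons do not determine the optimum when links have different gains. Convexity of error rates in the SNR of a single link is studied in [12]. We know of no earlier joint log-convexity theorem for a majority over unequal links.

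### B. Motivations and Contributions

Convexity of each BER does not settle the question. Section V gives a weighted vote over the same links whose error is not even convex. Our contributions are as follows.

- We express the variance of a majority of any odd number of independent signs as an explicit polynomial, with nonnegative coefficients, in their pairwise disagreement probabilities.
- For votes that are no worse than a coin, we deduce that majority preserves concavity of the Bhattacharyya exponent. This concavity is also necessary for the error to be log-convex at every electorate size, and BPSK has it.
- For identically distributed data, we identify the best constant in the type of error bound used in [1] and show that it is convex in the SNRs. For scalar models, the exact mean time to descend to a minimizer is log-convex.
- For such data and fixed link gains, we solve device selection and power allocation globally. The same programs give asymptotically optimal phases for a large RIS in a single-antenna Rayleigh model with fixed powers.

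Section II gives the models and Section III the analysis. Section IV treats the optimization, Section V gives examples, and Section VI concludes.

*Notations:* $\mathbf 1$ is the all-ones vector, and $[\xi^r]$ extracts the coefficient of $\xi^r$. A function $f\ge0$ is log-convex if $f(\lambda x+(1-\lambda)x')\le f(x)^\lambda f(x')^{1-\lambda}$ for $0<\lambda<1$. Such functions are convex. They are closed under sums, products, integrals and pointwise limits [15, Sec. 3.5].

## II. Learning and Communication Models

### A. SignSGD-Based Learning Model

We use the system of [1]. A base station (BS) selects a set $\mathcal S$ of $n$ out of $K$ devices to minimize a loss $F$ on $\mathbb R^q$. In each round, every selected device sends the signs of a mini-batch estimate of $\mathbf g=\nabla F(\mathbf w)$. The BS takes a majority in each coordinate and moves $\mathbf w$ by $\eta$ against it. Zeros and ties are resolved by fair coins.

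The *margin* of a vote is the probability that it is right minus the probability that it is wrong. For independent signs $X_k$ with means $m_k$, write
$$\mathrm{Maj}(m_1,\dots,m_n)=\mathbb E\,\mathrm{sign}(X_1+\dots+X_n).$$
This function is symmetric, nondecreasing in each argument, and zero at the origin.

### B. RIS-Assisted Communication Model

Device $k$ uses BPSK with power $p_k$ on its own sub-band, and $\sum_kp_k=P$. The RIS has $L$ unit-modulus coefficients, $\boldsymbol\Theta=\mathrm{diag}\{\boldsymbol\phi\}$. With noise power $\sigma^2$, the gain and SNR of the link are
$$\beta_k=\|\mathbf G_k\boldsymbol\Theta\mathbf h_k^r+\mathbf h_k^d\|^2/\sigma^2,\qquad \gamma_k=p_k\beta_k .$$
Here $\mathbf G_k$, $\mathbf h_k^r$ and $\mathbf h_k^d$ are the RIS–BS, device–RIS and direct channels.

The BER is $Q(\sqrt{2\gamma_k})=(1-\Xi_k)/2$, where $\Xi_k=\mathrm{erf}\sqrt{\gamma_k}$. If the local sign has margin $\mu_k\in[0,1]$, the decoded sign has margin $\mu_k\Xi_k$. The exact error of the vote is therefore
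$$P_e=\tfrac12\big(1-\mathrm{Maj}(\mu_1\Xi_1,\dots,\mu_n\Xi_n)\big).\tag{1}$$
We write $P_e(\mu,\boldsymbol\gamma)$ when all $\mu_k$ equal $\mu$. The design in [1] instead minimizes $b_{\rm RIS}=\sqrt n/\sum_{k\in\mathcal S}\Xi_k$.

## III. Exact Error Analysis and Problem Formulation

### A. Preliminaries

A vote with margin $m$ is a binary symmetric channel with Bhattacharyya parameter $\sqrt{1-m^2}$.

*Definition 1:* A function $m$ from a convex set to $[0,1]$ is *B-concave* if $1-m^2$ is log-convex, that is, if the exponent $-\ln(1-m^2)$ is concave.

*Lemma 1:* For $\mu\in[0,1]$, the function $\mu\,\mathrm{erf}\sqrt\gamma$ is B-concave on $\gamma\ge0$.

*Proof:* Compute the probability that a planar Gaussian falls outside a square in polar coordinates, as in [13]. This gives
$$1-\mu^2\,\mathrm{erf}^2\sqrt\gamma=1-\mu^2+\frac{4\mu^2}{\pi}\int_0^{\pi/4}e^{-\gamma/\cos^2\theta}\,d\theta,$$
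which is a positive mixture of exponentials. ■

*Lemma 2:* If $m$ and $m'$ are B-concave, then $1-mm'$ is log-convex. Consequently, $1-m$ is log-convex, and every mixture of B-concave functions is B-concave.

*Proof:* See Appendix A.

### B. Log-Convexity Analysis

Lemma 2 controls the quantities
$$d_{ij}=\tfrac12(1-m_im_j).$$
Here $d_{ij}$ is the probability that independent votes of devices $i$ and $j$ disagree, and $d_{ii}$ refers to two independent votes of device $i$. We now build the variance of the majority from these quantities without any subtraction.

Give a list $(i_1,\dots,i_r)$ the *path weight* $d_{i_1i_2}\cdots d_{i_{r-1}i_r}$. Its *cycle weight* is the path weight times $d_{i_ri_1}$.

Let $n=2t+1$, and take integers $k\ge0$ and $l_1,\dots,l_j\ge1$ with $k+l_1+\dots+l_j=t$. Order the voters uniformly at random and cut the list into blocks of lengths $2k+1,2l_1,\dots,2l_j$. Let $D(k;l_1,\dots,l_j)$ be the expected product of the cycle weight of the first block and the path weights of the others. Finally, define the positive numbers
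$$c_k=4^{-k}\binom{2k}{k},\qquad f_l=\frac{c_l}{2l-1},\qquad \Lambda_0=\frac1n,\qquad \Lambda_j=\frac{n-j+1}{n-2j}\,\Lambda_{j-1}\quad(1\le j\le t).$$

*Theorem 1 (Disagreement expansion):* For all $m_1,\dots,m_n\in[-1,1]$,
$$\frac{1-\mathrm{Maj}(m_1,\dots,m_n)^2}{2}=n\binom{2t}{t}\sum_{j=0}^t\frac{\Lambda_j}{2^j}\sum_{k+l_1+\dots+l_j=t}c_kf_{l_1}\cdots f_{l_j}\,D(k;l_1,\dots,l_j).\tag{2}$$

*Proof:* See Appendix B.

For three voters, the right side is
$$d_{12}d_{23}d_{31}+\tfrac12(d_{11}d_{23}+d_{22}d_{31}+d_{33}d_{12}).$$
For five voters, it is $\frac94D(2)+\frac54D(1;1)+\frac58D(0;2)+\frac52D(0;1,1)$.

*Theorem 2 (Log-convexity of the exact error):*

(a) If $m_1,\dots,m_n$ are B-concave on a common domain, then so is $\mathrm{Maj}(m_1,\dots,m_n)$.

(b) For every $n$ and all $\mu_k\in[0,1]$, the error (1) and the product $P_e(1-P_e)$ are jointly log-convex in $\boldsymbol\gamma\in[0,\infty)^n$.

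(c) Conversely, let $m$ take values in $[0,1]$. If the error of $n$ voters with common margin $m$ is log-convex for every odd $n$, then $m$ is B-concave.

*Proof:* For odd $n$, each $d_{ij}$ is log-convex by Lemma 2. Hence so is (2), which proves (a). For even $n$, treat the tie-breaking coin as an extra voter with margin zero.

Part (b) follows from (a), Lemmas 1 and 2, and $1-\mathrm{Maj}^2=4P_e(1-P_e)$.

For (c), put $\epsilon=(1-m)/2\le1/2$. The error lies between $\binom n{t+1}\epsilon^{t+1}(1-\epsilon)^t$ and $2^n\epsilon^{t+1}(1-\epsilon)^t$. Its $(2/n)$-th power thus tends to $1-m^2$, which is log-convex as a limit of log-convex functions. ■

*Corollary 1 (Hierarchies and fading):* Let the devices be the leaves of a tree whose internal nodes take majorities. Each backhaul link may flip its bit independently with a fixed probability at most $1/2$. Let the gains $\beta_k$ be random, with any joint law that is independent of the data, the noise and $\mathbf p$. Under coherent detection, the average error at the root is log-convex in $\mathbf p$.

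*Proof:* Condition on the gains and apply Theorem 2(a) from the leaves upward. A backhaul link mixes a margin with the zero function. That step and the final average over the gains preserve B-concavity by Lemma 2. ■

*Remark 1:* A log-convex BER is not sufficient for Theorem 2(b). Differential BPSK has BER $e^{-\gamma}/2$, so with $\mu=1$ it gives $1-m^2=e^{-\gamma}(2-e^{-\gamma})$. This is strictly log-concave, and by (c) its majority error is not log-convex for some $n$.

### C. Learning Convergence Analysis

From here on we use the assumptions of [1], stated for mini-batch gradients.

*Assumption 1:* $F\ge F^*$, and for a nonnegative vector $\mathbf L$ and all $\mathbf w,\mathbf u$,
$$|F(\mathbf w+\mathbf u)-F(\mathbf w)-\nabla F(\mathbf w)^T\mathbf u|\le\tfrac12\textstyle\sum_iL_iu_i^2 .$$

*Assumption 2:* Given $\mathbf w$, the mini-batch gradients are drawn afresh and are independent and identically distributed across devices. Coordinate $i$ is symmetric and unimodal about $g_i$, with variance at most $\sigma_i^2/n_b$, where $\sigma_i>0$ and $n_b$ is the batch size.

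Let $\Sigma_i=\sqrt{n_b}|g_i|/\sigma_i$. As in [1], [2], Gauss's inequality shows that the local margin in coordinate $i$ is at least $\underline\mu(\Sigma_i)$, where
$$\underline\mu(\Sigma)=\begin{cases}\Sigma/\sqrt3,&\Sigma\le2/\sqrt3,\\ 1-4/(9\Sigma^2),&\text{otherwise.}\end{cases}$$
For $a\ge1$, define
$$b_a(\boldsymbol\gamma)=\sup_{\Sigma>0}\ \Sigma\Big(P_e(\underline\mu(\Sigma),\boldsymbol\gamma)-\frac{a-1}{2a}\Big).$$

*Theorem 3 (Convergence with the exact error):* Let Assumptions 1 and 2 hold.

(a) The function $b_a$ is convex in $\boldsymbol\gamma$, and it is finite if $a\,\mathrm{Maj}(\Xi_1,\dots,\Xi_n)>1$. It is the least $b$ for which the vote error is at most $\frac{a-1}{2a}+\frac b{\Sigma_i}$ for all nonzero gradients and all noise laws in Assumption 2. After $N$ rounds,
$$\mathbb E\Big[\frac1N\sum_{s=0}^{N-1}\|\mathbf g^{(s)}\|_1\Big]\le a\Big(\frac{F(\mathbf w^{(0)})-F^*}{\eta N}+\frac{\eta\|\mathbf L\|_1}{2}+\frac{2b_a(\boldsymbol\gamma)\|\boldsymbol\sigma\|_1}{\sqrt{n_b}}\Big).\tag{3}$$

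(b) Suppose that $q=1$, that $F'>0$ on $(w^*,\infty)$, and that $w^{(0)}>w^*$. Let $N_{\rm hit}$ be the first round with $w\le w^*$. Then the exact mean $\mathbb E N_{\rm hit}$, possibly infinite, is log-convex in $\boldsymbol\gamma$.

*Proof:* See Appendix C.

*Remark 2:* With the step and batch sizes of [1], inequality (3) has the form of Theorem 2 there. Lemma 3 of [1] is an error bound of the type in (a), with constants $a_{\rm RIS}$ and $b_{\rm RIS}$. Hence $b_{a_{\rm RIS}}\le b_{\rm RIS}$ whenever $0<a_{\rm RIS}<\infty$. That condition fails when $b_{\rm RIS}^2\ge1+1/K$. In contrast, (3) is finite for a suitable $a$ as soon as one SNR is positive.

### D. Problem Formulation

Let $\mathcal J(\boldsymbol\gamma)$ be any of the following objectives:

- a *weighted error* $\sum_{i=1}^q\lambda_iP_e(\mu^{(i)},\boldsymbol\gamma)$, with $\lambda_i\ge0$ and $\mu^{(i)}\in[0,1]$;
- the constant $b_a$ for a given $a$, which needs no knowledge of the gradients;
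- the mean time $\mathbb E N_{\rm hit}$.

With $\lambda_i=|g_i|$ and the true margins, the first objective gives the exact first-order decrease of the expected loss, namely $\eta(\|\mathbf g\|_1-2\mathcal J)$.

For a given RIS configuration and sub-band assignment, the design problem is
$$(\mathcal P)\qquad\inf_{\mathcal S,\,\mathbf p}\ \mathcal J\big((p_k\beta_k)_{k\in\mathcal S}\big)\quad\text{s.t.}\quad\sum_{k\in\mathcal S}p_k=P,\quad p_k>0\ \ (k\in\mathcal S).$$

## IV. Convex Optimization for Communication-Learning Co-Design

### A. Optimizing Device Selection and Transmit Power Given Sub-Bands and RIS Phase Shifts

*Theorem 4:* Order the devices so that $\beta_1\ge\dots\ge\beta_K$. The value of $(\mathcal P)$ is the least value, over odd $n\le K$, of the convex programs
$$(\mathcal P_n)\qquad\inf_{\mathbf p\ge0}\ \mathcal J(p_1\beta_1,\dots,p_n\beta_n)\quad\text{s.t.}\quad\sum_{k=1}^np_k=P .$$
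Deleting the zero-power devices from any feasible point of $(\mathcal P_n)$ gives a feasible point of $(\mathcal P)$ that is no worse.

*Proof:* Convexity follows from Theorems 2 and 3. Each objective is nondecreasing in the curve $\mu\mapsto P_e(\mu,\boldsymbol\gamma)$; for the third objective, see (8). It therefore suffices to compare these curves.

With an even number of voters, deleting a uniformly random vote preserves a strict majority and resolves a tie fairly. The error thus equals the average of the errors after one deletion. By symmetry and monotonicity, deleting a device of least SNR is no worse, for all $\mu$ simultaneously. Its power can be given to another device, so odd sets suffice.

Next, give the power of the $r$-th strongest selected device to device $r$, for each $r$. No SNR decreases. Every design is thus dominated by a point of some $(\mathcal P_n)$.

Conversely, delete zero-power devices one at a time. If the current number of voters is odd, the deleted vote was just a tie-breaking coin. If it is even, the deleted device has least SNR. Neither step increases the error. ■

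### B. Optimizing RIS Phase Shifts Given Sub-Bands and Transmit Power

Let $\mathbf X=\hat{\boldsymbol\phi}\hat{\boldsymbol\phi}^H$ with $\hat{\boldsymbol\phi}=[\boldsymbol\phi^T,1]^T$. Every $\gamma_k$ is a nonnegative linear function of $\mathbf X\succeq0$. For fixed $\mathcal S$, minimizing the exact objective over positive semidefinite matrices with unit diagonal is therefore a convex program. Its value is a lower bound for every RIS configuration, and a rank-one solution is globally optimal.

For a large surface, the unit-modulus problem itself reduces to Theorem 4 in the following model. Take one BS antenna, no direct paths, a line-of-sight RIS–BS link, Rayleigh device–RIS links, and powers scaled as $L^{-2}$ as in [16]. Then
$$\gamma_k=\bar\gamma_k\Big|\frac1L\sum_{l=1}^Lz_{k,l}\phi_l\Big|^2,$$
where the $\bar\gamma_k>0$ are constants and the $z_{k,l}$ are independent $\mathcal{CN}(0,1)$ variables.

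*Proposition 1:* Fix $K$ and a weighted error $\mathcal J$. As $L\to\infty$, its minimum over $\mathcal S$ and $\boldsymbol\phi$ converges almost surely to the value of $(\mathcal P)$ with $\beta_k=\pi\bar\gamma_k/4$ and $P=1$. If $(\mathcal S^*,\mathbf p^*)$ solves that problem, the limit is attained by selecting $\mathcal S^*$ and setting
$$\arg\phi_l=-\arg\sum\nolimits_{k\in\mathcal S^*}\sqrt{p_k^*}\,z_{k,l}.$$

*Proof:* Write $\mathbf z_l=(z_{k,l})_k$. For every $\boldsymbol\phi$,
$$\Big\|\frac1L\sum_l\mathbf z_l\phi_l\Big\|\le\sup_{\|\mathbf c\|=1}\frac1L\sum_l|\mathbf c^H\mathbf z_l| .$$
The right side tends to $\sqrt\pi/2$ by the uniform law of large numbers. Thus $\sum_k\gamma_k/\beta_k\le1+o(1)$, uniformly in $\boldsymbol\phi$.

For the stated phases, the law of large numbers gives $\frac1L\sum_lz_{k,l}\phi_l\to\sqrt{\pi p_k^*}/2$ for $k\in\mathcal S^*$. Continuity and monotonicity of $\mathcal J$ finish the proof. ■

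### C. Implementation and Complexity

At interior points, a weighted error and its gradient can be computed by convolution in $O(qn^3)$ arithmetic operations and special-function evaluations. The ellipsoid method [17, Sec. 2.2] solves $(\mathcal P_n)$ to additive accuracy $\varepsilon\sum_i\lambda_i$ in $O(n^2\log(n/\varepsilon))$ steps. For this objective, $(\mathcal P)$ is therefore solved globally in a number of operations polynomial in $K$, $q$ and $\log(1/\varepsilon)$.

## V. Examples and Analysis

### A. Performance of the Bound-Based Design

For fixed $n=2t+1$ and small $\mu$, the margin of the vote is $c_t\mu\sum_k\Xi_k+O(\mu^3)$. The power allocation criterion of [1] is thus correct to first order when the local signs are very noisy. It can be far from optimal when they are reliable.

Take $\mu=1$ and three devices with gains $(G,G,1)$, and let $P\to\infty$. One or two devices give $b_{\rm RIS}\ge1/\sqrt2$, while three can approach $1/\sqrt3$. The minimizer of $b_{\rm RIS}$ therefore selects all three and minimizes the sum of their BERs.

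Equalizing the SNRs gives each device $\gamma_0=P/(1+2/G)$. Since $\ln Q(\sqrt{2\gamma})\sim-\gamma$, comparison with this allocation forces every $\gamma_k\ge(1-o(1))\gamma_0$. The budget then forces $\gamma_k=(1+o(1))\gamma_0$. Two wrong votes spoil the majority, so
$$P_e\ge e^{-(2+o(1))P}.$$

Program $(\mathcal P_1)$ already achieves $P_e\le e^{-GP}$. The ratio of the exponents is asymptotically at least $G/2$, which is unbounded. For fixed $G$ and $P$, the gap persists by continuity when $\mu$ is close to one.

### B. Performance of Weighted Voting

Take $\mu=1$, and give weight one to each of $4r$ devices with common SNR $\gamma$. Add one device of weight $2r+1$ with a fixed BER $\epsilon_0\in(0,1/2)$.

As $r\to\infty$, the law of large numbers shows that the error tends to $\epsilon_0$ if $\mathrm{erf}\sqrt\gamma<1/2$, and to zero if $\mathrm{erf}\sqrt\gamma>1/2$. Convex functions cannot converge to this step. For large $r$, the error of this weighted vote is therefore not convex in $\gamma$.

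## VI. Conclusion

For independent BPSK votes with nonnegative margins, the exact majority error is log-convex in the link SNRs. With identically distributed data and fixed gains, device selection and power allocation therefore need no surrogate. We have not solved the joint problem over powers, sub-bands and the phases of a finite RIS. Heterogeneous data that give some devices negative margins also lie outside Theorem 2, although identity (2) still holds for them.

## Appendix A: Proof of Lemma 2

For $y_1,y_2>0$, put $u_i=\sqrt{1-e^{-y_i}}$ and $h=1-u_1u_2$. Differentiate along any line in the $(y_1,y_2)$ plane, and let
$$\alpha_i=\frac{\dot u_i}{u_i}=\frac{\dot y_i}{2(e^{y_i}-1)}.$$
Then $\dot\alpha_i=-2\alpha_i^2e^{y_i}$, and hence
$$h\ddot h-\dot h^2=u_1u_2\Big[2h\big(\alpha_1^2e^{y_1}+\alpha_2^2e^{y_2}\big)-(\alpha_1+\alpha_2)^2\Big].$$
We have $2h\ge2-u_1^2-u_2^2=e^{-y_1}+e^{-y_2}$, so the bracket is nonnegative by the Cauchy–Schwarz inequality.

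Thus $h$ is log-convex and nonincreasing in each variable. Both properties extend to $[0,\infty]^2$ by continuity. Substituting the concave functions $y_1=-\ln(1-m^2)$ and $y_2=-\ln(1-m'^2)$ shows that $1-mm'$ is log-convex.

Taking $m'\equiv1$ gives the claim for $1-m$. For a mixture $m=\int m_s\,d\pi(s)$, use
$$1-m^2=\iint(1-m_sm_{s'})\,d\pi(s)\,d\pi(s').\qquad■$$

## Appendix B: Proof of Theorem 1

*Step 1: Reduction to identical pairs.* Consider $n$ independent pairs of signs $(X_k,X_k')$. The law of pair $k$ is a symmetric $2\times2$ matrix $\mathbf M_k$, so the two signs in a pair may be dependent. Let $U$ be the probability that the majorities of $(X_k)$ and $(X_k')$ differ.

Say that a list $(i_1,\dots,i_r)$ *forms a path* if $X'_{i_s}\ne X_{i_{s+1}}$ for all $s<r$. It *forms a cycle* if also $X'_{i_r}\ne X_{i_1}$. Let $V$ be the right side of (2), with the path and cycle weights replaced by the probabilities of these events.

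Each sign occurs in at most one constraint. Hence, if $X_k$ and $X_k'$ are independent with mean $m_k$, then $U$ and $V$ are the two sides of (2). We prove $U=V$ for all symmetric laws.

Both $U$ and $V$ are symmetric in $\mathbf M_1,\dots,\mathbf M_n$ and affine in each. By polarization, such a function is determined by its values when all arguments coincide. By continuity, we may also assume that the common matrix $\mathbf M$ has positive entries. Write
$$\mathbf M=\begin{pmatrix}\theta-\omega&\omega\\ \omega&1-\theta-\omega\end{pmatrix},\qquad \mathbf T=\begin{pmatrix}\omega&\theta-\omega\\ 1-\theta-\omega&\omega\end{pmatrix}.$$
The matrix $\mathbf T$ is $\mathbf M$ with its columns exchanged. Its eigenvalues are $\omega\pm\kappa$, where $\kappa^2=(\theta-\omega)(1-\theta-\omega)$.

A list of length $r$ forms a path with probability $\mathbf 1^T\mathbf T^r\mathbf 1$, and a cycle with probability $\mathrm{tr}\,\mathbf T^r$. Define
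$$C(\xi)=\mathrm{tr}\big[\mathbf T(\mathbf I-\xi^2\mathbf T^2)^{-1/2}\big],\qquad\rho(\xi)=\tfrac12\mathbf 1^T(\mathbf I-\xi^2\mathbf T^2)^{1/2}\mathbf 1 .$$
Since $(1-z)^{-1/2}=\sum_{k\ge0}c_kz^k$ and $1-\sqrt{1-z}=\sum_{l\ge1}f_lz^l$,
$$V=n\binom{2t}t[\xi^{2t}]\ C(\xi)\sum_{j=0}^t\Lambda_j\big(1-\rho(\xi)\big)^j.\tag{4}$$

*Step 2: The coefficients $\Lambda_j$.* Consider the polynomial
$$W(x)=\int_0^x(z^2+1-x^2)^t\,dz .$$
Let $H(x)=2t\int_0^x(z^2+1-x^2)^{t-1}dz$, with $H=0$ if $t=0$. Then $W'=1-xH$. Integrating the $z$-derivative of $z(z^2+1-x^2)^t$ over $[0,x]$ gives $x=nW-(1-x^2)H$. Eliminating $H$ yields
$$nxW+(1-x^2)W'=1 .$$

Write $W=\sum_jW_j(1-x)^j$. Comparing coefficients gives $nW_0=1$ and $(n-2j)W_j=(n-j+1)W_{j-1}$. Hence $W_j=\Lambda_j$ for $j\le t$. Because $1-\rho=O(\xi^2)$, terms with $j>t$ do not affect the coefficient in (4). Therefore
$$V=n\binom{2t}t[\xi^{2t}]\ C(\xi)\,W(\rho(\xi)).\tag{5}$$

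*Step 3: A residue formula for $U$.* We vary the dependence $\omega$ at fixed marginals $\theta$, as in Plackett's identity for Gaussian variables [14]. At $\omega=0$ we have $U=0$.

The derivative of $\mathbf M$ is $-(1,-1)^T(1,-1)$. Also, $1-2U$ is the expected product of the two majorities. Changing one vote changes a majority by 2 if the other $2t$ votes tie, and by 0 otherwise. Thus $\partial U/\partial\omega$ is $2n$ times the probability that $2t$ pairs tie in both polls.

A double tie has $i$ pairs of each type $++$ and $--$, and $t-i$ pairs of each type $+-$ and $-+$. Consequently,
$$\frac{\partial U}{\partial\omega}=2n\binom{2t}t\sum_{i=0}^t\binom ti^2\kappa^{2i}\omega^{2t-2i}=2n\binom{2t}t[\tau^0]\big((1+\tau^{-2})(\omega^2+\kappa^2\tau^2)\big)^t .$$
Using $\kappa^2=\theta(1-\theta)-\omega+\omega^2$, direct expansion gives
$$(1+\tau^{-2})(\omega^2+\kappa^2\tau^2)=u^2+v,\tag{6}$$
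where
$$u=\omega(\tau+\tau^{-1})-\tau/2,\qquad v=\theta(1-\theta)(1+\tau^2)-\tau^2/4 .$$

The quantity $v$ does not depend on $\omega$. Put $\Psi(x)=\int_0^x(z^2+v)^tdz$. Integrating in $\omega$ gives
$$U=2n\binom{2t}t[\tau^0]\ \frac{\tau}{1+\tau^2}\big(\Psi(u)-\Psi(-\tau/2)\big),$$
with Laurent expansions taken at $\tau=0$. Since $\Psi(-\tau/2)$ is a polynomial in $\tau$, it contributes nothing. Hence
$$U=2n\binom{2t}t\operatorname*{Res}_{\tau=0}\frac{\Psi(u)\,d\tau}{1+\tau^2}.\tag{7}$$

*Step 4: A change of variable.* For small $\xi$, define $A$ and $B$ by $A\pm B=\arcsin((\omega\pm\kappa)\xi)$. Then
$$2A'(\xi)=C(\xi),\qquad\sin A\cos B=\omega\xi,\qquad\cos A\sin B=\kappa\xi .$$
Substitute $\tau=\tan A=\omega\xi+O(\xi^3)$. This map is analytic and invertible near zero, so it preserves the residue. By (6),
$$\xi^2(u^2+v)=\frac{\omega^2\xi^2}{\sin^2A}+\frac{\kappa^2\xi^2}{\cos^2A}=\cos^2B+\sin^2B=1 .$$

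On the eigenvectors of $\mathbf T$, the matrix $(\mathbf I-\xi^2\mathbf T^2)^{1/2}$ has eigenvalues $\cos(A\pm B)$. It therefore equals
$$\cos A\cos B\,\mathbf I-\frac{\sin A\sin B}{\kappa}(\mathbf T-\omega\mathbf I)=\xi\big[\omega\tau^{-1}\mathbf I-\tau(\mathbf T-\omega\mathbf I)\big].$$
As $\frac12\mathbf 1^T(\mathbf T-\omega\mathbf I)\mathbf 1=\frac12-\omega$, we obtain $\rho=\xi u$, and hence $\xi^2v=1-\rho^2$.

Rescaling the integral that defines $\Psi$ now gives $\Psi(u)=\xi^{-n}W(\rho)$. Finally, $2\,d\tau/(1+\tau^2)=C(\xi)\,d\xi$. Substitution turns (7) into the right side of (5), so $U=V$. ■

## Appendix C: Proof of Theorem 3

(a) By Theorem 2, $b_a$ is a supremum of convex functions. As $\Sigma\to\infty$, the bracket in its definition tends to $\frac12\big(1/a-\mathrm{Maj}(\Xi_1,\dots,\Xi_n)\big)$. If this limit is negative, the supremum is finite.

Gauss's inequality and monotonicity give the stated error bound with $b=b_a$. No smaller $b$ works, because the margin $\underline\mu(\Sigma)$ is attained for every $\Sigma$. In units of the standard deviation, the attaining noise is uniform on $[-\sqrt3,\sqrt3]$ if $\Sigma\le2/\sqrt3$. Otherwise it is uniform on $[-3\Sigma/2,3\Sigma/2]$ with probability $4/(3\Sigma^2)$, and zero with the remaining probability.

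Let $P_{e,i}$ be the vote error in coordinate $i$. Following [1], [2], Assumption 1 bounds the conditional expected change of the loss in one round by
$$-\eta\sum_i|g_i|(1-2P_{e,i})+\frac{\eta^2}2\|\mathbf L\|_1\le-\frac\eta a\|\mathbf g\|_1+\frac{2\eta b_a\|\boldsymbol\sigma\|_1}{\sqrt{n_b}}+\frac{\eta^2}2\|\mathbf L\|_1 .$$
Summing over the rounds and using $F\ge F^*$ gives (3).

(b) Number the points of $w^{(0)}+\eta\mathbb Z$ above $w^*$ by $j=1,2,\dots$ in increasing order. From point $j$, the iterate moves up with probability $e_j=P_e(\mu^{(j)},\boldsymbol\gamma)\le1/2$, where $\mu^{(j)}$ is the local margin there. Otherwise it moves down.

The mean passage times $s_j$ from $j$ to $j-1$ are the minimal nonnegative solution of $s_j=1+e_j(s_{j+1}+s_j)$. If $w^{(0)}$ is point $j_0$, it follows that
$$\mathbb E N_{\rm hit}=\sum_{j=1}^{j_0}\sum_{i\ge j}\frac1{1-e_i}\prod_{l=j}^{i-1}\frac{e_l}{1-e_l}.\tag{8}$$
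This is a power series with nonnegative coefficients in the log-convex functions $e_j$. It is therefore log-convex. ■
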